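\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Capacity of the Jacobian Lens\\ for Bayes-Optimal Predictors in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian lens (J-lens) averages the Jacobian of a language model over contexts and token lags, and the directions it selects have been proposed as a workspace of limited capacity. Existing theory describes which directions survive the average. It does not say how many can survive, or which matrices can be a J-lens at all. We answer both questions for Bayes-optimal predictors that read their activations through additive Gaussian noise. The token distribution and the map from tokens to activations are arbitrary. Measure inputs in units of the noise and outputs in units of the prediction error, and average over an exponential window of $H$ lags. A singular value $x$ of the lens then has an explicit price of $\chi_H(x)$ nats per token. We prove that a matrix is a limit of J-lenses of data with entropy at most $R$ per token \emph{if and only if} its singular values are at most one and their total price is at most $R$. Vocabulary and context length may grow in this limit. In particular, the lens has room for exactly $\lfloor RH\rfloor$ directions of full strength at every sufficiently large width. This law follows from a classification of the lens at all lags. The averaged Jacobians are the coefficients of an exact Kalman--Wiener filter for a Gaussian signal of information rate at most $R$, and every such filter is approached by finite hidden Markov models. The upper bound extends to smooth networks of any architecture under the same noise, up to the square root of their excess squared loss.
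\end{abstract}

\section{Introduction}

\citet{gurnee2026verbalizable} decode the hidden states of a language model by passing them through the model's averaged Jacobian and then through its unembedding. They call this tool the Jacobian lens. The directions it finds account for a small share of the activation variance, and the authors compare them to a Global Workspace, a store of limited capacity that many processes can read \citep{baars1988cognitive}. This reading is contested \citep{oneill2026entity}. It also raises a mathematical question. The residual stream has thousands of dimensions, so what would limit the number of directions that the lens sees, and what would the limit be?

\citet{ostrow2026jacobian} point out that an average of Jacobians need not resemble any one of them. They factor the response of the lens into a magnitude and two coherences, relate these factors to finite-time Lyapunov modes, and introduce frequency-resolved $\omega$-J-lenses. They also compute the lens of the Bayes filter for a hidden Markov model (HMM) in which the state is either revealed or hidden at each step, and find empirically that it predicts the order of the latent states in trained transformers. Their factorization holds for every network, so it does not restrict the lens. Their exact computation uses the piecewise linearity of that particular filter. \citet{yan2026short} identify the lens with a least-squares slope when the activations are Gaussian, and give a bias formula otherwise. In the negative direction, \citet{mackey2026tangent} show that the lens can be altered freely, under a mild geometric condition, by changing the network off the manifold of its activations. Good prediction on clean activations therefore does not determine the lens.

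We take up the Bayes-filter approach of \citet{ostrow2026jacobian} for arbitrary data. To make the lens well defined we add Gaussian noise to the activations, which may themselves have any distribution on a finite set. We then determine exactly which lenses of optimal predictors can occur, up to limits.

\paragraph{The Jacobian lens.}
A \emph{source} consists of a context length $n$, a random token string $Y$ with finitely many possible values, activations $\bm s_t=\bm s_t(Y)\in\R^d$, and targets $\bm z_t=\bm z_t(Y)\in\R^k$, for $1\le t\le n$. For example, $\bm s_t$ can be the residual stream computed by the lower layers of a transformer, and $\bm z_t$ a vector encoding the next token or a belief state. The predictor reads
\begin{equation}
 \bm h_t=\bm s_t+\bm\xi_t,\qquad \bm\xi_t\sim\mathcal N(\bm 0,\bm I_d),
\end{equation}
where the noise vectors are independent of each other and of $Y$. Any nondegenerate noise covariance, however small, takes this form after a change of units. The Bayes-optimal outputs are
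\begin{equation}
 \bm m_t=\E[\bm z_t\mid\bm h_{\le t}],\qquad \hat{\bm s}_t=\E[\bm s_t\mid\bm h_{\le t}].
\end{equation}
Averaging their Jacobians over prompts and positions gives, for each lag $\tau\ge0$,
\begin{equation}
 \bm J(\tau)=\frac1n\sum_{t=1}^{n-\tau}\E\,\frac{\partial\bm m_{t+\tau}}{\partial\bm h_t},
 \qquad
 \bm A(\tau)=\frac1n\sum_{t=1}^{n-\tau}\E\,\frac{\partial\hat{\bm s}_{t+\tau}}{\partial\bm h_t}.
 \label{eq:lens}
\end{equation}
We call $\bm A$ the \emph{self-lens}. For a horizon $H>0$, put $\beta=e^{-1/H}$ and define
\begin{equation}
 \bm L_H^\omega=\sqrt{1-\beta^2}\,\sum_{\tau\ge0}\beta^\tau e^{-\mathrm i\omega\tau}\bm J(\tau),
 \qquad \bm L_H=\bm L_H^0 .
 \label{eq:window}
\end{equation}
These are the $\omega$-J-lens and the J-lens for an exponential window of unit $\ell^2$ norm. This window gives a closed form. Section~\ref{sec:families} treats the flat window.

\paragraph{Entropy and output units.}
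Write $\bm e_t=\bm z_t-\bm m_t$ for the prediction error and $\bm Q=\frac1n\sum_t\E\,\bm e_t\bm e_t^\top$ for its covariance. Fix a rate $R>0$. A source is \emph{$R$-admissible} if
\begin{equation}
 \Ent(Y)\le nR\qquad\text{and}\qquad\bm Q\preceq\bm I,
\end{equation}
where $\Ent$ is Shannon entropy in nats. The second condition only fixes the units of the output. A matrix is \emph{attainable at rate $R$} if it is a limit of the lenses $\bm L_H$ of $R$-admissible sources with the given $d$ and $k$. The context length and the vocabulary may vary along the limit. We use the same term for sequences $\bm J$ and pairs $(\bm A,\bm J)$, with convergence at each lag.

\paragraph{Information and sensitivity.}
Several ideas below come from control and information theory. Optimal linear regulators satisfy a return-difference inequality \citep{kalman1964when}. Stabilizing a linear system requires a data rate at least the sum of its unstable exponents \citep{tatikonda2004control}. Information rates also enter Bode-type limits on control and filtering \citep{martins2008feedback,wan2022fundamental}, and bound the causal estimation error in Gaussian noise \citep{duncan1970calculation,guo2005mutual}. Our construction of sources uses soft covering \citep{wyner1975common,han1993approximation}. To our knowledge, the set of averaged Jacobians of optimal nonlinear filters at a given entropy has not been characterized before.

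\section{Theory}

We state the capacity law first, and then the classification from which it follows. The proofs are in the appendices.

\paragraph{The price of a direction.}
For $0\le x\le1$, define
\begin{equation}
 \chi_H(x)=\log\frac{1+\beta\sqrt{1-x^2}}{\beta+\sqrt{1-x^2}},\qquad\beta=e^{-1/H}.
 \label{eq:price}
\end{equation}
This function increases continuously from $\chi_H(0)=0$ to $\chi_H(1)=1/H$. For small $x$ and large $H$ it is approximately $x^2/(4H)$.

\begin{theorem}[Capacity of the lens]\label{thm:capacity}
Let $R,H>0$. A real $k\times d$ matrix is attainable as $\bm L_H$ at rate $R$ if and only if its singular values $x_i$ satisfy
\begin{equation}
 \boxed{\;x_i\le1\ \text{ for all }i,\qquad\sum_i\chi_H(x_i)\le R.\;}
 \label{eq:capacity}
\end{equation}
For every $R$-admissible source and every $\omega$, the singular values of $\bm L_H^\omega$ also satisfy Eq.~\eqref{eq:capacity}.
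\end{theorem}

Neither the width nor the size of the activations relative to the noise appears in Eq.~\eqref{eq:capacity}. Since $\chi_H$ is increasing, the theorem gives an exact count.

\begin{corollary}\label{cor:count}
For $0<x\le1$, the largest number of singular values $\ge x$ in a lens $\bm L_H$ attainable at rate $R$ is $\min\{d,k,\lfloor R/\chi_H(x)\rfloor\}$. For $x=1$ this is $\min\{d,k,\lfloor RH\rfloor\}$.
\end{corollary}

Thus each direction of full strength uses one nat of the entropy of $H$ tokens.

\paragraph{All attainable lenses.}
Given real matrices $\bm A(\tau)\in\R^{d\times d}$ and $\bm J(\tau)\in\R^{k\times d}$, put
\begin{equation}
 \bm W=\bm A(0),\qquad\bm D=\bm I-\bm W,\qquad\bm T(0)=\bm D,\qquad\bm T(\tau)=-\bm A(\tau)\quad(\tau\ge1).
\end{equation}
When $\bm D$ is symmetric positive definite, let $\bm\Phi_N$ be the lower triangular matrix of $N\times N$ blocks whose $(t',t)$ block is $\bm D^{-1/2}\bm T(t'-t)$ for $t\le t'$. Let $\mathcal J_N=[\bm J(N-1),\dots,\bm J(0)]$.

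\begin{theorem}[Classification]\label{thm:class}
Let $R>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(\bm A,\bm J)$ is attainable at rate $R$.
\item[(b)] The matrix $\bm D$ is symmetric positive definite, and
\begin{equation}
 \boxed{\;\mathcal J_N^\top\mathcal J_N+\bm\Phi_N^\top\bm\Phi_N\preceq\bm I\ \text{ for all }N\ge1,
 \qquad-\tfrac12\log\det\bm D\le R.\;}
 \label{eq:class}
\end{equation}
\item[(c)] For every $N$ there are centered, jointly Gaussian vectors $(\bm s_t,\bm z_t)_{t\le N}$, independent of the noise, with mutual information $I(\bm s;\bm h)\le NR$ and $\E\,\bm e_t\bm e_t^\top\preceq\bm I$ for all $t$, whose optimal outputs are
\begin{equation}
 \hat{\bm s}_t=\sum_{\tau=0}^{t-1}\bm A(\tau)\bm h_{t-\tau},\qquad
 \bm m_t=\sum_{\tau=0}^{t-1}\bm J(\tau)\bm h_{t-\tau}.
 \label{eq:kalman}
\end{equation}
\end{enumerate}
The approximating sources in (a) can be chosen so that the tokens $Y_1,\dots,Y_{n+1}$ form a stationary, irreducible, aperiodic finite Markov chain, $\bm s_t$ is a fixed embedding of $Y_t$, and $\bm z_t$ is a fixed function of $Y_{t+1}$.
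\end{theorem}

Part (c) identifies the averaged Jacobian. However nonlinear the optimal predictor is, its lens is itself an optimal predictor, namely the Kalman--Wiener filter of a Gaussian signal. This signal is built from the lens. It need not share the covariance of the true activations, and it can grow exponentially. By the last sentence of the theorem, next-token prediction in finite HMMs with Gaussian emissions already approaches every attainable lens.

\paragraph{Shared modes.}
\citet{ostrow2026jacobian} model the coherent part of the Jacobian by orthogonal modes. Each mode has a gain $g_i$ across depth and a multiplier $\lambda_i$ per token, and the two are treated as independent. For an optimal predictor they constrain each other.

\begin{corollary}\label{cor:modes}
Let $\bm J(\tau)=\sum_ig_i\lambda_i^\tau\bm u_i\bm v_i^*$ for $\tau\ge0$. Suppose that $g_i>0$, that the $\bm u_i\in\mathbb C^k$ and the $\bm v_i\in\mathbb C^d$ are each orthonormal, and that the nonreal modes occur in conjugate pairs. Then $\bm J$ is attainable at rate $R$ if and only if
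\begin{equation}
 g_i^2+|\lambda_i|^2\le1\ \text{ for all }i,\qquad-\tfrac12\sum_i\log(1-g_i^2)\le R.
\end{equation}
\end{corollary}

In the units above, a mode that persists for many tokens must therefore have a small gain. The modes that attain Theorem~\ref{thm:capacity} lie on the boundary $g_i^2+\lambda_i^2=1$, with $\lambda_i=e^{-\chi_H(x_i)}$. Along $\bm v_i$, their Gaussian signal obeys $s_{t+1}=e^{\chi_H(x_i)}s_t$ (Appendix~\ref{app:capacity}). The price of a direction is thus a Lyapunov exponent of the Gaussian signal that the extremal lens tracks.

\subsection{Families of Jacobian lenses}\label{sec:families}

Theorem~\ref{thm:class} describes all lags together, so it applies to other windows. For an integer $H$, \citet{ostrow2026jacobian} use the flat window $\bm J_H^\omega=\frac1H\sum_{\tau=1}^He^{-\mathrm i\omega\tau}\bm J(\tau)$. Its capacity has the same order $RH$.

\begin{corollary}\label{cor:flat}
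For an $R$-admissible source, all singular values of $\sqrt H\,\bm J_H^\omega$ are at most one, and at most $2RH/x^2$ of them are $\ge x$ for each $x>0$. Conversely, if $d,k\ge\lfloor RH\rfloor$, there is a sequence $\bm J$ attainable at rate $R$ for which $\sqrt H\,\bm J_H^0$ has $\lfloor RH\rfloor$ singular values equal to a number that tends to $\sqrt2\,(1-e^{-1})\approx0.89$ as $H\to\infty$.
\end{corollary}

\section{The Bayes Filter and its Jacobian Lens}

The link between the lens and entropy starts from a formula for the derivative of a conditional mean, which goes back to \citet{hatsell1971geometric}.

\begin{lemma}\label{lem:response}
For every source and all $t\le t'$,
\begin{equation}
 \frac{\partial\bm m_{t'}}{\partial\bm h_t}=\Cov(\bm z_{t'},\bm s_t\mid\bm h_{\le t'}),\qquad
 \E\,\frac{\partial\bm m_{t'}}{\partial\bm h_t}=\E\,\bm e_{t'}\bm s_t^\top=-\E\,\bm e_{t'}\bm\xi_t^\top=\E\,\bm m_{t'}\bm\xi_t^\top .
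 \label{eq:response}
\end{equation}
\end{lemma}

An optimal predictor therefore responds only along directions in which it is still uncertain about the activation. In particular, $\bm W$ is the average of the posterior covariances $\bm W_t=\Cov(\bm s_t\mid\bm h_{\le t})$. Each observation reduces this uncertainty, and only the entropy of the tokens can restore it. The determinant inequality in Eq.~\eqref{eq:class} expresses this balance.

\subsection{One subspace for every reader}

A workspace should serve readers that are not known in advance. Let $Z$ be any function of the token string, such as a future token, and let $p_q=P(Z=q\mid\bm h_{\le t'})$. The sensitivity of this prediction to position $t$ is measured, before any averaging over contexts, by the Fisher matrix
\[
 \bm F=\sum_qp_q\,(\nabla_{\bm h_t}\log p_q)(\nabla_{\bm h_t}\log p_q)^\top,
\]
where $q$ ranges over the possible values of $Z$.

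\begin{corollary}\label{cor:workspace}
Suppose that $\Ent(Y)\le nR$, and let $\theta>0$. There are subspaces $\mathcal W_t\subseteq\R^d$, determined by $\bm h_{\le t}$, with $\frac1n\sum_t\E\dim\mathcal W_t\le2R/\theta$ and the following property. For every $Z$, every $t'\ge t$ and every unit vector $\bm v\perp\mathcal W_t$,
\[
 \bm v^\top\E[\bm F\mid\bm h_{\le t}]\,\bm v\le\theta .
\]
\end{corollary}

The subspace depends on the context, but not on the later question or on when it is asked. In models run without noise, \citet{quemy2026dimensional} reports a qualitatively similar pattern: a few sensitive directions at each prefix, which change between prefixes.

Averaging may cancel the response of a particular readout. It cannot cancel a direction of the self-lens. Let $\mathcal S$ be the span of the differences $\bm s_t(y)-\bm s_t(y')$, over all $t$ and all possible strings $y,y'$.

\begin{corollary}\label{cor:nocancel}
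For every source and every complex $\zeta$ with $|\zeta|\le1$, the matrix $\hat{\bm A}(\zeta)=\sum_{\tau\ge0}\bm A(\tau)\zeta^\tau$ satisfies $\hat{\bm A}(\zeta)+\hat{\bm A}(\zeta)^*\succeq\bm W$, and its kernel is exactly $\mathcal S^\perp$.
\end{corollary}

If the activations are an affine image of a belief state, an idealization of the findings of \citet{shai2024transformers}, then $\mathcal S$ is the subspace in which the represented belief varies. The self-lens recovers this whole subspace at every horizon and frequency.

\subsection{Connection to the transformer}

A trained network is only approximately optimal. Let $\bm f_t(\bm h_{\le t})\in\R^k$ be any continuously differentiable causal network whose values and derivatives grow at most polynomially. Define $\bm J^f$ and $\bm L_H^{\omega,f}$ by replacing $\bm m$ with $\bm f$ in Eqs.~\eqref{eq:lens} and~\eqref{eq:window}. Its excess loss on the noisy activations is
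\[
 \Delta=\frac1n\sum_t\E\norm{\bm f_t-\bm z_t}^2-\tr\bm Q .
\]

\begin{theorem}\label{thm:robust}
For every source, $\sum_\tau\norm{\bm J^f(\tau)-\bm J(\tau)}_F^2\le\Delta$. Hence, for all $H$ and $\omega$,
\begin{equation}
 \boxed{\;\bigl\lVert\bm L_H^{\omega,f}-\bm L_H^\omega\bigr\rVert_F\le\sqrt\Delta.\;}
\end{equation}
If the source is $R$-admissible and $0<x\le1$, then $\bm L_H^{\omega,f}$ has at most $R/\chi_H(x)+\Delta/x^2$ singular values $\ge2x$.
\end{theorem}

Individual Jacobians have no such stability. For unit vectors $\bm u$ and $\bm v$, consider $\bm f_t=\bm m_t+\varepsilon\bm u\sin(\kappa\,\bm v^\top\bm h_{t-1})$ for $t\ge2$, with $\bm f_1=\bm m_1$. Its excess loss is at most $\varepsilon^2$, while the mean size of its lag-one Jacobian along $\bm v$ diverges as $\kappa\to\infty$. The loss therefore controls the product of the magnitude and coherence factors of \citet{ostrow2026jacobian}, but not the factors separately.

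The upper bounds also hold for the log-probabilities of an optimal next-token predictor, if every token is possible at every position. In that case the vector with entries $\mathbf 1(Y_{t+1}=q)/p_q-1$ takes the place of $\bm e_t$ in fixing the output units (Appendix~\ref{app:necessity}).

\section{Discussion}

For optimal predictors in Gaussian noise, our results give three conclusions about the J-lens.

\paragraph{What it measures.}
The lens is the covariance between later prediction errors and earlier activations. Across lags, it is the optimal linear filter of a Gaussian signal.

\paragraph{What limits it.}
Once the width is large enough, the capacity is set by the entropy of the data and the horizon alone. No architectural bottleneck is needed. A lens with few strong directions is therefore not, by itself, evidence of a dedicated workspace mechanism.

\paragraph{When it is determined by the task.}
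All networks with small excess loss under noise have nearly the same lens. Changing the lens substantially, as \citet{mackey2026tangent} do, must raise the loss of such a network under noise.

\paragraph{Limitations.}
We claim nothing about models run without noise, and we have not measured $\Delta$ for a language model. It may be large for a model that was not trained with noise. The sources that approach capacity use long contexts and large vocabularies, so natural text with a fixed embedding may lie well inside the bound. The closed form in Theorem~\ref{thm:capacity} is an exact characterization for the exponential window at $\omega=0$. At other frequencies, and for log-probability outputs, we prove only its necessity. Finally, we study singular values, and not the sparse nonnegative decomposition that defines the J-space of \citet{gurnee2026verbalizable}.

\begin{thebibliography}{99}\small

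\bibitem[Baars(1988)]{baars1988cognitive}
B.~J. Baars. \emph{A Cognitive Theory of Consciousness}. Cambridge University Press, 1988.

\bibitem[Cuff(2013)]{cuff2013distributed}
P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 59(11), 2013.

\bibitem[Duncan(1970)]{duncan1970calculation}
T.~E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19(1), 1970.

\bibitem[Guo et~al.(2005)]{guo2005mutual}
D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4), 2005.

\bibitem[Gurnee et~al.(2026)]{gurnee2026verbalizable}
W.~Gurnee, N.~Sofroniew, A.~Pearce, et~al. Verbalizable representations form a global workspace in language models. arXiv:2607.15495, 2026.

\bibitem[Han and Verd\'u(1993)]{han1993approximation}
T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.

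\bibitem[Hatsell and Nolte(1971)]{hatsell1971geometric}
C.~Hatsell and L.~Nolte. Some geometric properties of the likelihood ratio. \emph{IEEE Trans. Inf. Theory}, 17(5), 1971.

\bibitem[Kalman(1964)]{kalman1964when}
R.~E. Kalman. When is a linear control system optimal? \emph{J. Basic Eng.}, 86(1), 1964.

\bibitem[Mackey et~al.(2026)]{mackey2026tangent}
W.~Mackey, B.~C. Rinderspacher, P.~Franaszczuk, and D.~L. Boothe. How to track your tangent space: the geometry of the linear representation hypothesis. arXiv:2611.34986, 2026.

\bibitem[Martins and Dahleh(2008)]{martins2008feedback}
N.~C. Martins and M.~A. Dahleh. Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \emph{IEEE Trans. Autom. Control}, 53(7), 2008.

\bibitem[Mirsky(1960)]{mirsky1960symmetric}
L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.}, 11, 1960.

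\bibitem[O'Neill and Reid(2026)]{oneill2026entity}
J.~O'Neill and F.~Reid. Entity J-space is an output interface, not the consumer-independent code at the memory position. arXiv:2612.25419, 2026.

\bibitem[Ostrow et~al.(2026)]{ostrow2026jacobian}
M.~Ostrow, D.~Qian, T.~J.~B. Liu, and I.~Fiete. A mathematical theory of the Jacobian lens. arXiv:2610.31955, 2026.

\bibitem[Quemy(2026)]{quemy2026dimensional}
A.~Quemy. The dimensional cost of context in language models. arXiv:2612.28600, 2026.

\bibitem[Sarason(1994)]{sarason1994sub}
D.~Sarason. \emph{Sub-Hardy Hilbert Spaces in the Unit Disk}. Wiley, 1994.

\bibitem[Shai et~al.(2024)]{shai2024transformers}
A.~S. Shai, S.~E. Marzen, L.~Teixeira, A.~G. Oldenziel, and P.~M. Riechers. Transformers represent belief state geometry in their residual stream. \emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Stam(1959)]{stam1959inequalities}
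A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2(2), 1959.

\bibitem[Dembo et~al.(1991)]{dembo1991information}
A.~Dembo, T.~M. Cover, and J.~A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inf. Theory}, 37(6), 1991.

\bibitem[Stein(1981)]{stein1981estimation}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9(6), 1981.

\bibitem[Tatikonda and Mitter(2004)]{tatikonda2004control}
S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Autom. Control}, 49(7), 2004.

\bibitem[Wan et~al.(2022)]{wan2022fundamental}
N.~Wan, D.~Li, and N.~Hovakimyan. Fundamental limitations of control and filtering in continuous-time systems: an information-theoretic analysis. arXiv:2201.00995, 2022.

\bibitem[Wu and Verd\'u(2012)]{wu2012functional}
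Y.~Wu and S.~Verd\'u. Functional properties of minimum mean-square error and mutual information. \emph{IEEE Trans. Inf. Theory}, 58(3), 2012.

\bibitem[Wyner(1975)]{wyner1975common}
A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21(2), 1975.

\bibitem[Yan et~al.(2026)]{yan2026short}
S.-Q. Yan, K.-X. Ding, C.-H. Tan, Q.~Chen, W.~Wang, X.~Li, and Z.-H. Ling. Short horizons and sparse concepts: a mathematical view of the readout in the J-lens. arXiv:2608.25347, 2026.

\end{thebibliography}

\appendix

\section{Constraints on the lens: (a) implies (b)}\label{app:necessity}

\paragraph{Proof of Lemma~\ref{lem:response}.}
The posterior is
\begin{equation}
 P(Y=y\mid\bm h_{\le t'})\propto P(Y=y)\exp\sum_{t\le t'}\Bigl(\bm h_t^\top\bm s_t(y)-\tfrac12\norm{\bm s_t(y)}^2\Bigr).
 \label{eq:posterior}
\end{equation}
Differentiating the finite sum $\bm m_{t'}=\sum_y\bm z_{t'}(y)P(Y=y\mid\bm h_{\le t'})$ gives the conditional covariance, whose mean is $\E\,\bm e_{t'}\bm s_t^\top$. The error $\bm e_{t'}$ is orthogonal to $\bm h_t=\bm s_t+\bm\xi_t$, and $\bm z_{t'}$ is independent of $\bm\xi_t$. These two facts give the last two equalities.\qed

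\paragraph{Second moments.}
Fix an $R$-admissible source and define
\[
 \bm r_t=\bm h_t-\hat{\bm s}_t=\E[\bm\xi_t\mid\bm h_{\le t}].
\]
Since $\bm\xi_t$ is independent of $\bm h_{<t}$, we have $\E[\bm r_t\mid\bm h_{<t}]=\bm0$. The $\bm r_t$ are therefore centered and mutually uncorrelated. By the definition of $\bm r_t$, we have $\E\,\bm r_t\bm r_t^\top=\E\,\bm r_t\bm\xi_t^\top$. Lemma~\ref{lem:response}, applied with target $\bm s$, gives
\begin{equation}
 \E\,\bm r_{t'}\bm\xi_t^\top=\mathbf 1(t=t')\,\bm I-\E\,\frac{\partial\hat{\bm s}_{t'}}{\partial\bm h_t}\qquad(t\le t'),
 \label{eq:rxi}
\end{equation}
and the left side vanishes for $t>t'$. In particular, $\bm D=\frac1n\sum_t\E\,\bm r_t\bm r_t^\top$. Finally, $\E\,\bm e_{t'}\bm r_t^\top=\bm0$ for $t\le t'$, because $\bm r_t$ is a function of $\bm h_{\le t'}$.

\paragraph{The entropy inequality.}
Write $\ent$ for differential entropy. We use Stam's inequality \citep{stam1959inequalities,dembo1991information}: a random vector $X\in\R^d$ with a smooth positive density, finite variance and finite Fisher information matrix $\bm G$ satisfies $e^{2\ent(X)/d}\tr\bm G\ge2\pi e\,d$. The matrix $\bm G$ is positive definite, since a probability density cannot be constant along a direction. Applying the inequality to $\bm G^{1/2}X$ gives
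\[
 \ent(X)\ge\tfrac d2\log(2\pi e)-\tfrac12\log\det\bm G .
\]
Given $\bm h_{<t}$, the vector $\bm h_t$ is a finite Gaussian mixture, and the gradient of its log-density is $-\bm r_t$. Its Fisher matrix is $\bm G_t=\E[\bm r_t\bm r_t^\top\mid\bm h_{<t}]$. Thus $\bm D=\frac1n\sum_t\E\,\bm G_t$ is symmetric positive definite. By the chain rule and the concavity of $\log\det$,
\[
 nR\ge I(Y;\bm h)=\sum_t\Bigl(\ent(\bm h_t\mid\bm h_{<t})-\tfrac d2\log(2\pi e)\Bigr)
 \ge-\tfrac12\sum_t\E\log\det\bm G_t\ge-\tfrac n2\log\det\bm D .
\]

\paragraph{The matrix inequality.}
Concatenate independent copies of $(\bm\xi_t,\bm r_t,\bm e_t)_{t\le n}$ into one infinite sequence. Shift it by an independent uniform offset in $\{0,\dots,n-1\}$, and keep the same symbols for the shifted sequence. Moments between different copies vanish, and the offset averages the remaining moments over positions exactly as in Eq.~\eqref{eq:lens}. Stack the first $N$ terms as
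\[
 \bm\xi=(\bm\xi_1,\dots,\bm\xi_N),\qquad\bar{\bm r}=(\bm D^{-1/2}\bm r_1,\dots,\bm D^{-1/2}\bm r_N).
\]
The identities above and Lemma~\ref{lem:response} become
\[
 \Cov\bm\xi=\Cov\bar{\bm r}=\bm I,\quad
 \E\,\bar{\bm r}\bm\xi^\top=\bm\Phi_N,\quad
 \E\,\bm e_N\bar{\bm r}^\top=\bm0,\quad
 \E\,\bm e_N\bm\xi^\top=-\mathcal J_N,\quad
 \Cov\bm e_N=\bm Q .
\]
The vector $\bm\xi-\bm\Phi_N^\top\bar{\bm r}$ therefore has covariance $\bm I-\bm\Phi_N^\top\bm\Phi_N$, and its cross-covariance with $\bm e_N$ is $-\mathcal J_N$. For a unit vector $\bm u\in\R^k$ and any $\bm w\in\R^{Nd}$, Cauchy--Schwarz and $\bm Q\preceq\bm I$ give
\[
 (\bm u^\top\mathcal J_N\bm w)^2\le\bm w^\top(\bm I-\bm\Phi_N^\top\bm\Phi_N)\bm w .
\]
Maximizing over $\bm u$ proves Eq.~\eqref{eq:class} for the source.

The case $N=1$ gives $\bm D\preceq\bm I$. With $\det\bm D\ge e^{-2R}$, this implies $\bm D\succeq e^{-2R}\bm I$. Condition (b) is therefore preserved under limits at each lag, and (a) implies (b).\qed

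\paragraph{Log-probability outputs.}
The argument used only three properties of the readout: $\E[\bm e_{t'}\mid\bm h_{\le t'}]=\bm0$, the mean Jacobian equals $\E\,\bm e_{t'}\bm s_t^\top$, and $\bm Q\preceq\bm I$. For $p_q=P(Y_{t'+1}=q\mid\bm h_{\le t'})$, Lemma~\ref{lem:response} gives
\[
 \nabla_{\bm h_t}\log p_q=\E\Bigl[\Bigl(\frac{\mathbf 1(Y_{t'+1}=q)}{p_q}-1\Bigr)\bm s_t\Bigm|\bm h_{\le t'}\Bigr].
\]
The factor in parentheses has conditional mean zero. It is square integrable because, by Eq.~\eqref{eq:posterior}, $1/p_q$ grows at most exponentially in $\norm{\bm h}$. Take these factors as the entries of $\bm e_{t'}$, and apply to both $\bm e$ and the log-probabilities any linear map that makes $\bm Q\preceq\bm I$. Then (b) holds, and so do the upper bounds in Theorem~\ref{thm:capacity} and Corollary~\ref{cor:flat}, which we derive from (b) alone.

\section{The Gaussian signal: (b) implies (c)}\label{app:gaussian}

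Fix $N$. The matrix $\bm\Phi_N$ is an invertible contraction, so $\bm C=(\bm\Phi_N^\top\bm\Phi_N)^{-1}\succeq\bm I$. Take
\begin{equation}
 (\bm s_1,\dots,\bm s_N)\sim\mathcal N(\bm0,\bm C-\bm I).
 \label{eq:twin}
\end{equation}
Then $\bm h$ has covariance $\bm C$, and
\[
 I(\bm s;\bm h)=\tfrac12\log\det\bm C=-\tfrac N2\log\det\bm D\le NR .
\]
Because $\bm C=\bm\Phi_N^{-1}\bm\Phi_N^{-\top}$ and $\bm\Phi_N$ is block lower triangular, the covariance of $\bm h_{\le t}$ is $(\bm\Phi_t^\top\bm\Phi_t)^{-1}$. Put $\bm\Pi_t=\bm I-\bm\Phi_t^\top\bm\Phi_t$. Gaussian conditioning gives
\[
 \E[\bm s_{\le t}\mid\bm h_{\le t}]=\bm\Pi_t\bm h_{\le t},\qquad\Cov(\bm s_{\le t}\mid\bm h_{\le t})=\bm\Pi_t .
\]
The only nonzero block in the last block column of $\bm\Phi_t$ is $\bm D^{1/2}$. The last block row of $\bm\Phi_t^\top\bm\Phi_t$ is therefore $[\bm T(t-1),\dots,\bm T(0)]$, and that of $\bm\Pi_t$ is $[\bm A(t-1),\dots,\bm A(0)]$. This is the first formula in Eq.~\eqref{eq:kalman}.

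Define $\bm z_t=\mathcal J_t\bm\Pi_t^+\bm s_{\le t}$, where $+$ denotes the pseudoinverse. Condition (b) says that $\mathcal J_t^\top\mathcal J_t\preceq\bm\Pi_t$. Hence $\mathcal J_t$ vanishes on the kernel of $\bm\Pi_t$, and $\mathcal J_t(\bm\Pi_t^+)^{1/2}$ is a contraction. It follows that
\[
 \bm m_t=\mathcal J_t\bm\Pi_t^+\bm\Pi_t\bm h_{\le t}=\mathcal J_t\bm h_{\le t},\qquad
 \E\,\bm e_t\bm e_t^\top=\mathcal J_t\bm\Pi_t^+\mathcal J_t^\top\preceq\bm I .
\]
This proves (c).\qed

\section{From the Gaussian signal to tokens: (c) implies (a)}\label{app:converse}

A fine quantization of the Gaussian signal has the right lens but too much entropy. We reduce its entropy to the mutual information with a random codebook. The codebook must preserve the joint law of all the observations with each short stretch of the hidden signal, since this law determines the lens. We then embed the codebook in a stationary Markov chain.

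For a scalar $X$, write $\mmse(X\mid O)=\E\operatorname{Var}(X\mid O)$. We need the following elementary facts; see \citet{wu2012functional} for related continuity results.

\begin{lemma}\label{lem:mmse}
\begin{enumerate}
\item[(i)] For fixed $O$, the map $X\mapsto\mmse(X\mid O)^{1/2}$ is $1$-Lipschitz on $L^2$.
\item[(ii)] If $|X|,|X'|\le B$ and the laws of $(X,O)$ and $(X',O')$ are within total variation distance $\delta$, then $|\mmse(X\mid O)-\mmse(X'\mid O')|\le4B^2\delta$.
\item[(iii)] $4\,\E\Cov(X_1,X_2\mid O)=\mmse(X_1+X_2\mid O)-\mmse(X_1-X_2\mid O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity in (i) is the distance to a subspace. In (ii), each $\mmse$ is the infimum of the mean squared error over estimators bounded by $B$, and the squared error lies in $[0,4B^2]$. Part (iii) is polarization.
\end{proof}

Every entry of $\bm A(\tau)$, $\bm J(\tau)$ and $\bm Q$ is a position average of terms
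\begin{equation}
 \E\Cov(X_1,X_2\mid\bm h_{\le t'}),\qquad X_1,X_2\text{ coordinates of }(\bm s_t,\bm s_{t'},\bm z_{t'}),\quad t'-t=\tau,
 \label{eq:terms}
\end{equation}
with $\tau=0$ for $\bm Q$. For a source this is Lemma~\ref{lem:response}. For the Gaussian signal in (c), Eq.~\eqref{eq:kalman} gives $\bm J(t'-t)=\E\,\bm m_{t'}\bm\xi_t^\top=\E\,\bm e_{t'}\bm s_t^\top$, and similarly for $\bm A$.

Fix $N$ and $\eta>0$, and take the Gaussian signal of length $N$. Its position-averaged lenses at lags $\tau<N$ are
\begin{equation}
 (1-\tau/N)\,\bm A(\tau),\qquad(1-\tau/N)\,\bm J(\tau).
 \label{eq:goal}
\end{equation}

\paragraph{Step 1: quantization.}
Let $V=(\tilde{\bm s},\tilde{\bm z})$ run through finitely valued functions of $(\bm s,\bm z)$ that converge to $(\bm s,\bm z)$ in $L^2$, and put $O=\tilde{\bm s}+\bm\xi$. Conditioning on $(\bm s,\bm z)$ shows that the laws of $(\bm s,\bm z,O)$ and $(\bm s,\bm z,\bm h)$ are within total variation distance $\E\norm{\tilde{\bm s}-\bm s}$, which tends to zero.

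By Lemma~\ref{lem:mmse}(ii), $\mmse(X\mid O_{\le t})\to\mmse(X\mid\bm h_{\le t})$ for every bounded function $X$ of $(\bm s,\bm z)$. By (i), this extends to every $X\in L^2$, and $X$ on the left may be replaced by a sequence converging to it in $L^2$. By (iii), all terms in Eq.~\eqref{eq:terms} converge. Since the Gaussian maximizes entropy at a given covariance,
\[
 I_0:=I(V;O)\le\tfrac12\log\det(\bm I+\Cov\tilde{\bm s})\longrightarrow I(\bm s;\bm h).
\]
We may therefore fix $V$ so that $I_0\le N(R+\eta)$, $\bm Q\preceq(1+\eta)\bm I$, and the lenses at lags $\tau<N$ are within $\eta$ of Eq.~\eqref{eq:goal}.

\paragraph{Step 2: reducing the entropy.}
Let $P$ be the law of $V$, and let $p(o\mid v)$ and $p(o)$ be the conditional and marginal densities of $O$. For a large integer $b$, draw $M=\lceil e^{b(I_0+\eta)}\rceil$ independent codewords from $P^{\otimes b}$. A fixed codebook defines a source of length $n=bN$: choose a codeword $(V_1,\dots,V_b)$ uniformly and read off its activations and targets. Its entropy is at most $\log M$. Write $O_1,\dots,O_b$ for its noisy blocks.

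For $1\le j<b$, let $\nu_j$ be the law of $(V_j,V_{j+1},O_1,\dots,O_b)$ when the $V_i$ are independent with law $P$. Let $\delta_j$ be the total variation distance between $\nu_j$ and the law of the same variables under the codebook. We bound the mean of $\delta_j$ over codebooks by the usual soft-covering argument (see \citealp{cuff2013distributed}).

Given a word $v$, the law of these variables has the following density with respect to $\nu_j$:
\[
 \Lambda_v(w,w',o)=\frac{\mathbf 1(w=v_j,\ w'=v_{j+1})}{P(v_j)P(v_{j+1})}\prod_{i\ne j,j+1}\frac{p(o_i\mid v_i)}{p(o_i)} .
\]
The density under the codebook is the average of $\Lambda_v$ over the $M$ codewords. At each point these terms are independent with mean one. Put $\gamma=e^{b(I_0+\eta/2)}$ and split each term according to whether it exceeds $\gamma$. The average of the small parts has variance at most $\gamma/M$. The mean absolute deviation of the average of the large parts is at most twice its mean. Integrating against $\nu_j$ gives
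\[
 \E\,\delta_j\le\tfrac12\sqrt{\gamma/M}+\Pr\bigl(\Lambda_{(V_1,\dots,V_b)}(V_j,V_{j+1},O_1,\dots,O_b)>\gamma\bigr),
\]
where the pairs $(V_i,O_i)$ in the last term are independent copies of $(V,O)$. In that term, $\log\Lambda$ is a bounded variable plus a sum of $b-2$ independent, identically distributed, integrable variables of mean $I_0$. By the law of large numbers, the right side tends to zero as $b\to\infty$. It does not depend on $j$. Hence there are codebooks with $\frac1b\sum_j\delta_j\to0$.

Two positions at a lag $\tau<N$ lie in some pair of adjacent blocks $j,j+1$. By Lemma~\ref{lem:mmse}(ii) and (iii), their terms in Eq.~\eqref{eq:terms} differ from those of independent blocks by at most $C\delta_j$, where $C$ depends only on the range of $V$. At each lag a given $j$ is used at most $2N$ times, so the position averages differ by at most $\frac{2C}b\sum_j\delta_j$. Independent blocks have the same $\bm A$, $\bm J$ and $\bm Q$ as a single block, because conditional covariances between different blocks vanish. For all large $b$ we therefore have a codebook source with
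\begin{equation}
 \log(2M)\le n(R+3\eta),\qquad\bm Q\preceq(1+2\eta)\bm I,
 \label{eq:slack}
\end{equation}
whose lenses at lags $\tau<N$ are within $2\eta$ of Eq.~\eqref{eq:goal}.

\paragraph{Step 3: a stationary Markov chain.}
Put $\ell=\lceil4\eta(1+1/R)\,n\rceil$. Define a finite Markov chain $X_t$ that repeats the following cycle. It picks a codeword uniformly and passes through its $n$ positions, emitting their activations and targets. It then counts down through a gap of $\ell$ or $\ell+1$ steps, each length having probability $1/2$. During the gap it emits $\bm z=\bm0$ and $\bm s=(\Gamma,0,\dots,0)$, where $\Gamma$ is a large constant.

The chain is irreducible, and it is aperiodic because it has cycles of consecutive lengths. Start it in its stationary law. The fraction of time spent in codewords is $\pi=n/(n+\ell+\frac12)$. By Eq.~\eqref{eq:slack} and the choice of $\ell$,
\begin{equation}
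 \text{entropy rate}=\frac{\log(2M)}{n+\ell+\frac12}<R,\qquad\pi(1+2\eta)<1 .
 \label{eq:strict}
\end{equation}

For $t>n$, let $\bm\mu_t$ be the conditional mean of $(\bm s_t,\bm z_t)$ given $\bm h_{\le t}$ and the indicators of which positions up to $t$ lie in gaps. Inside a codeword, $\bm\mu_t$ is the optimal output of Step~2 applied to the current codeword. Inside a gap it equals $(\bm s_t,\bm z_t)$. It uses only the last $n+1$ indicators. Conditioning on the position within the cycle shows that $\E\,\bm\mu_t\bm\xi_{t-\tau}^\top$ is $\pi$ times the stacked lenses $(\bm A(\tau),\bm J(\tau))$ of Step~2. In the same way, its error covariance for $\bm z_t$ is $\pi$ times the matrix $\bm Q$ of Step~2.

Estimate each indicator by testing whether the first coordinate of the corresponding observation exceeds $\Gamma/2$. For large $\Gamma$, each test errs with probability at most $e^{-\Gamma^2/32}$, and $\norm{\bm\mu_t}\le\Gamma$. Substitute the estimates into $\bm\mu_t$, returning zero if they form an impossible pattern. This gives a function of $\bm h_{\le t}$ whose squared $L^2$ distance from $\bm\mu_t$ is at most $4\Gamma^2(n+1)e^{-\Gamma^2/32}$. The optimal output $(\hat{\bm s}_t,\bm m_t)=\E[\bm\mu_t\mid\bm h_{\le t}]$ is at least as close. This distance tends to zero as $\Gamma\to\infty$, uniformly in $t>n$.

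Now run the chain for $n'$ positions, taking first $\Gamma$ and then $n'$ large. The first $n$ positions have vanishing weight. By the last formula in Eq.~\eqref{eq:response}, the lenses at lags $\tau<N$ and the error covariance come arbitrarily close to $\pi$ times those of Step~2. Take the tokens to be $Y_t=(X_{t-1},X_t)$ for $1\le t\le n'+1$. They form a stationary, irreducible, aperiodic chain with the same entropy rate. The activation $\bm s_t$ is a function of $Y_t$, and $\bm z_t$ is a function of $Y_{t+1}$. By the strict inequalities in Eq.~\eqref{eq:strict}, this source is $R$-admissible.

Finally, let $\eta\to0$ and $N\to\infty$. Then $\pi\to1$, and the lenses converge to $(\bm A,\bm J)$ at each lag. This proves (a) and the last sentence of Theorem~\ref{thm:class}.\qed

\section{Proof of the capacity law}\label{app:capacity}

\paragraph{Necessity in Theorem~\ref{thm:capacity}.}
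Suppose that (b) holds. All blocks of $\mathcal J_N$ and $\bm\Phi_N$ have norm at most one, so
\[
 \hat{\bm J}(\zeta)=\sum_{\tau\ge0}\bm J(\tau)\zeta^\tau,\qquad
 \bm\varphi(\zeta)=\bm D^{-1/2}\sum_{\tau\ge0}\bm T(\tau)\zeta^\tau
\]
are holomorphic for $|\zeta|<1$. Apply Eq.~\eqref{eq:class} to $\bm w=(\zeta^{N-1}\bm v,\dots,\zeta\bm v,\bm v)$, where $\bm v\in\mathbb C^d$. As $N\to\infty$, the vector $\mathcal J_N\bm w$ tends to $\hat{\bm J}(\zeta)\bm v$. For fixed $j$, block $N-j$ of $\bm\Phi_N\bm w$ tends to $\zeta^j\bm\varphi(\zeta)\bm v$. Summing over $j$ with Fatou's lemma and multiplying by $1-|\zeta|^2$ gives
\begin{equation}
 (1-|\zeta|^2)\,\lVert\hat{\bm J}(\zeta)\bm v\rVert^2+\norm{\bm\varphi(\zeta)\bm v}^2\le\norm{\bm v}^2 .
 \label{eq:schur}
\end{equation}
This is the pointwise bound familiar from de Branges--Rovnyak spaces \citep{sarason1994sub}. In particular, $\bm\varphi(\zeta)$ is a contraction. At $\zeta_0=\beta e^{-\mathrm i\omega}$, the first term is $\norm{\bm L_H^\omega\bm v}^2$.

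Let $x_1\ge\dots\ge x_d$ be the singular values of $\bm L_H^\omega$, padded with zeros. They are at most one by Eq.~\eqref{eq:schur}. Let $a_1\le\dots\le a_d$ be the eigenvalues of $\bm\varphi(0)=\bm D^{1/2}$. Fix $i$. The span of the top $i$ right singular vectors has dimension $i$, and the span of the eigenvectors for $a_i,\dots,a_d$ has dimension $d-i+1$. These spaces share a unit vector $\bm v$, which satisfies
\[
 \norm{\bm\varphi(0)\bm v}\ge a_i,\qquad\norm{\bm\varphi(\zeta_0)\bm v}\le b_i:=\sqrt{1-x_i^2}.
\]
Put $\bm u=\bm\varphi(0)\bm v/\norm{\bm\varphi(0)\bm v}$ and $\psi(\zeta)=\bm u^*\bm\varphi(\zeta)\bm v$. This function is holomorphic on the unit disk and bounded by one. The Schwarz--Pick lemma gives
\[
 a_i\le|\psi(0)|\le\frac{|\psi(\zeta_0)|+\beta}{1+\beta|\psi(\zeta_0)|}\le\frac{b_i+\beta}{1+\beta b_i}=e^{-\chi_H(x_i)} .
\]
Therefore $\sum_i\chi_H(x_i)\le-\sum_i\log a_i=-\frac12\log\det\bm D\le R$. Eq.~\eqref{eq:capacity} is a closed condition, so it also holds for limits of lenses.\qed

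\paragraph{Proof of Corollary~\ref{cor:modes}.}
Suppose that $\bm J$ is attainable. The self-lenses of the approximating sources are bounded at each lag by (b). Passing to a subsequence gives an attainable pair $(\bm A,\bm J)$. The case $N=1$ of Eq.~\eqref{eq:class} reads $\bm D\preceq\bm I-\sum_ig_i^2\bm v_i\bm v_i^*$. Hence $g_i<1$ and $\prod_i(1-g_i^2)\ge\det\bm D\ge e^{-2R}$. Also $\mathcal J_N\mathcal J_N^\top\preceq\bm I$, and testing this on $\bm u_i$ gives $g_i^2\sum_{\tau<N}|\lambda_i|^{2\tau}\le1$ for all $N$. Thus $g_i^2+|\lambda_i|^2\le1$.

Conversely, suppose that both conditions hold, so that $g_i<1$. Set $\bm A(\tau)=\sum_ig_i^2\lambda_i^\tau\bm v_i\bm v_i^*$. These matrices are real, $\bm D$ is symmetric positive definite, and the determinant condition holds. The matrix inequality splits over the $\bm v_i$ and their orthogonal complement, where it is an equality.

For one mode, drop the index and put $a=\sqrt{1-g^2}$. Given complex inputs $w_1,\dots,w_N$, define $y_0=0$ and
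\begin{equation}
 \begin{pmatrix}y_t\\o_t\end{pmatrix}=\begin{pmatrix}a&g\\-g&a\end{pmatrix}\begin{pmatrix}\lambda y_{t-1}/a\\w_t\end{pmatrix}.
 \label{eq:rotation}
\end{equation}
Unrolling the recursion gives
\[
 y_N=\sum_{\tau=0}^{N-1}g\lambda^\tau w_{N-\tau}=\mathcal J_Nw,\qquad
 o_t=aw_t-\frac{g^2}a\sum_{\tau=1}^{t-1}\lambda^\tau w_{t-\tau}=(\bm\Phi_Nw)_t .
\]
The matrix in Eq.~\eqref{eq:rotation} is a rotation and $|\lambda|\le a$, so $|y_t|^2+|o_t|^2\le|y_{t-1}|^2+|w_t|^2$. Summing over $t$ proves (b), and Theorem~\ref{thm:class} shows that $\bm J$ is attainable.\qed

\paragraph{Sufficiency in Theorem~\ref{thm:capacity}.}
Let $\bm L=\sum_ix_i\bm u_i\bm v_i^\top$ be a singular value decomposition, with $x_i>0$, that satisfies Eq.~\eqref{eq:capacity}. Choose modes with
\[
 \lambda_i=e^{-\chi_H(x_i)}\in[\beta,1),\qquad g_i=\sqrt{1-\lambda_i^2}.
\]
Then $-\frac12\sum_i\log(1-g_i^2)=\sum_i\chi_H(x_i)\le R$, so Corollary~\ref{cor:modes} applies. Inverting Eq.~\eqref{eq:price} gives $\sqrt{1-x_i^2}=(\lambda_i-\beta)/(1-\lambda_i\beta)$. The weight of mode $i$ in $\bm L_H$ is therefore
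\[
 \frac{\sqrt{(1-\beta^2)(1-\lambda_i^2)}}{1-\lambda_i\beta}
 =\sqrt{1-\Bigl(\frac{\lambda_i-\beta}{1-\lambda_i\beta}\Bigr)^2}=x_i .
\]
The approximating sources satisfy $\norm{\bm J(\tau)}_2\le1$. By dominated convergence, their lenses $\bm L_H$ converge to $\bm L$.\qed

For these modes $\lambda=a$, so the matrix inequality is an equality. Along one mode, the covariance in Eq.~\eqref{eq:twin} is then $(\bm I-\mathcal J_N^\top\mathcal J_N)^{-1}-\bm I$, a multiple of the rank-one matrix $\mathcal J_N^\top\mathcal J_N$. Entry $t$ of $\mathcal J_N$ is $g\lambda^{N-t}$. Hence $s_{t+1}=\lambda^{-1}s_t=e^{\chi_H(x)}s_t$.

\section{Proofs of the remaining results}

We use twice that $\bm0\preceq\bm W\prec\bm I$ and that
\begin{equation}
 \tr\bm W\le-\log\det(\bm I-\bm W)\le2R .
 \label{eq:trace}
\end{equation}
This bound requires only $\Ent(Y)\le nR$, since we may take $\bm z=\bm0$.

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
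The window in $\sqrt H\,\bm J_H^\omega$ has unit $\ell^2$ norm and $\mathcal J_{H+1}$ is a contraction, so the singular values are at most one. Next apply Eq.~\eqref{eq:class} with $N=\tau+1$ to $(\bm v,\bm0,\dots,\bm0)$, and keep only the first block of its image under $\bm\Phi_N$. This gives $\norm{\bm J(\tau)\bm v}^2\le\bm v^\top\bm W\bm v$. By Eq.~\eqref{eq:trace}, $\norm{\bm J(\tau)}_F^2\le2R$, and so $\lVert\sqrt H\,\bm J_H^\omega\rVert_F^2\le2RH$. The count follows.

For the converse, take $\lfloor RH\rfloor$ real modes with $\lambda_i=\beta$ and $g_i=\sqrt{1-\beta^2}$ in Corollary~\ref{cor:modes}. Each costs $1/H$. Their common singular value is $\sqrt{(1-\beta^2)/H}\,\sum_{\tau=1}^H\beta^\tau$, which tends to $\sqrt2\,(1-e^{-1})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:workspace}]
Eq.~\eqref{eq:posterior} gives $\nabla_{\bm h_t}\log p_q=\E[\bm s_t\mid\bm h_{\le t'},Z=q]-\E[\bm s_t\mid\bm h_{\le t'}]$. By the law of total covariance, $\bm F\preceq\Cov(\bm s_t\mid\bm h_{\le t'})$. A second application gives $\E[\bm F\mid\bm h_{\le t}]\preceq\bm W_t$. Let $\mathcal W_t$ be spanned by the eigenvectors of $\bm W_t$ with eigenvalue above $\theta$. Its dimension is at most $\tr\bm W_t/\theta$. Since $\frac1n\sum_t\E\,\bm W_t=\bm W$, Eq.~\eqref{eq:trace} completes the proof.
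\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nocancel}]
Take $\bm z=\bm0$, so that the source is admissible at some rate. By Eq.~\eqref{eq:schur}, the polynomial $\bm\varphi=\bm D^{-1/2}(\bm I-\hat{\bm A})$ is a contraction on the closed unit disk. Thus $(\bm I-\hat{\bm A})(\bm I-\hat{\bm A})^*\preceq\bm I-\bm W$, which rearranges to
\[
 \hat{\bm A}+\hat{\bm A}^*\succeq\bm W+\hat{\bm A}\hat{\bm A}^*\succeq\bm W .
\]
If $\hat{\bm A}(\zeta)\bm v=\bm0$, then $\bm v^*\bm W\bm v=0$, so every $\bm v^*\bm s_t$ has posterior variance zero. The posterior in Eq.~\eqref{eq:posterior} gives positive mass to every possible string. Hence $\bm v^*\bm s_t(y)$ does not depend on $y$, and $\bm v\perp\mathcal S$. Conversely, if $\bm v\perp\mathcal S$, then $\bm A(\tau)\bm v=\bm0$ for all $\tau$ by Lemma~\ref{lem:response}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Put $\bm g_t=\bm f_t-\bm m_t$. By orthogonality, $\Delta=\frac1n\sum_t\E\norm{\bm g_t}^2$. Gaussian integration by parts \citep{stein1981estimation}, applied conditionally on $Y$, gives $\E\,\partial\bm g_{t'}/\partial\bm h_t=\E\,\bm g_{t'}\bm\xi_t^\top$. The noise coordinates are orthonormal in $L^2$, so Bessel's inequality gives
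\[
 \sum_{t\le t'}\norm{\E\,\bm g_{t'}\bm\xi_t^\top}_F^2\le\E\norm{\bm g_{t'}}^2 .
\]
By the convexity of the squared norm,
\[
 \sum_\tau\norm{\bm J^f(\tau)-\bm J(\tau)}_F^2\le\frac1n\sum_{t'}\sum_{t\le t'}\norm{\E\,\bm g_{t'}\bm\xi_t^\top}_F^2\le\Delta .
\]
The window in Eq.~\eqref{eq:window} has unit $\ell^2$ norm, so Cauchy--Schwarz gives the bound on $\bm L_H^{\omega,f}-\bm L_H^\omega$.

By Mirsky's inequality \citep{mirsky1960symmetric}, the $\ell^2$ distance between the ordered singular values of two matrices is at most their Frobenius distance. Hence at most $\Delta/x^2$ singular values move by $x$ or more. By Theorem~\ref{thm:capacity}, at most $R/\chi_H(x)$ singular values of $\bm L_H^\omega$ are $\ge x$. Every singular value $\ge2x$ of $\bm L_H^{\omega,f}$ has its index in one of these two groups.
\end{proof}

\end{document}
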